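\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}^h_1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
\large\bf The mesh condition $h^4/\rho\to0$ for finite element source identification\\ with TV-regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.4cm}

{\small\noindent{\bf Abstract:}
We consider the identification of a source $f$, with values in a prescribed interval, in the problem
\[
-\nabla\cdot(\alpha\nabla u)+\beta u=f \mbox{ in } \Omega,\qquad \alpha\nabla u\cdot\vec n+\sigma u=j \mbox{ on } \partial\Omega,
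\]
when $u$ is observed on $\Gamma\subset\partial\Omega$ with noise level $\delta$. The source is reconstructed by least squares with the penalty $\rho\,TV(f)$. Source and state are discretized by continuous linear elements on quasi-uniform meshes of size $h$. Hinze and Quyen proved that, as $\rho\to0$, a subsequence of the reconstructions converges in $L^1$ to a total variation-minimizing source, and that the total variations converge too. They assume that $h|\log h|/\rho\to0$ and that $\delta$ and the $H^1(\Omega)$-Galerkin error of the exact state are $o(\sqrt\rho)$. We obtain the same conclusion with the mesh condition
\[
h^4/\rho\to0
\]
and with the Galerkin error measured in $L^2(\Gamma)$, uniformly over the admissible states within $H^1$-distance $h^{3/2}$ of the exact one. The result contains theirs. It holds for bounded measurable coefficients on Lipschitz polyhedra in every dimension $d\ge2$. The mesh condition cannot be weakened in general: in an example on a square, the total variations converge to the minimal value if and only if $h^4/\rho\to0$. For fixed $\rho$ we show that the optimal values converge with order $h^{1/2}$, up to the Galerkin error on $\Gamma$. In a second example, with the $\ell^1$-total variation, this order is exact.}

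\section{Introduction}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded connected polyhedral domain with Lipschitz boundary, and $\Gamma\ne\emptyset$ is a relatively open part of $\partial\Omega$. We are concerned with the recovery of $f$ in
\begin{equation}\label{pde}
\begin{aligned}
-\nabla\cdot(\alpha\nabla u)+\beta u&=f\quad\mbox{in }\Omega,\\
\alpha\nabla u\cdot\vec n+\sigma u&=j\quad\mbox{on }\partial\Omega
\end{aligned}
\end{equation}
from a measurement $z\in L^2(\Gamma)$ of the trace $g^\dag=u_{|\Gamma}$. The assumptions on the data are those of Hinze and Quyen \cite{HQ}. The matrix $\alpha\in L^\infty(\Omega)^{d\times d}$ is symmetric and uniformly positive definite. The functions $\beta\in L^\infty(\Omega)$ and $\sigma\in L^\infty(\partial\Omega)$ are nonnegative, and one of them is bounded away from zero. Finally, $j\in H^{-1/2}(\partial\Omega)$.

We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the scalar product and norm of $L^2(D)$, and $\|\cdot\|_{1,\Omega}$ for the norm of $H^1(\Omega)$. The form
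\[
a(u,v):=(\alpha\nabla u,\nabla v)_\Omega+(\beta u,v)_\Omega+(\sigma u,v)_{\partial\Omega}
\]
is coercive on $H^1(\Omega)$, so \eqref{pde} has a unique weak solution $u(f)$ for each $f\in L^2(\Omega)$. Given constants $\underline f<\overline f$ and a parameter $\rho\in(0,1)$, the regularized problem is
\[
\min_{f\in F_{ad}}J(f),\qquad J(f):=\frac12\|u(f)-z\|_\Gamma^2+\rho\,TV(f),\tag{$\mathcal P$}
\]
where $F_{ad}:=\{f\in BV(\Omega)\mid \underline f\le f\le\overline f \mbox{ a.e.}\}$. Let $\V$ be the space of continuous piecewise linear functions on a quasi-uniform mesh of size $h$. With the Galerkin approximation $u^h(f)\in\V$ of $u(f)$ and $F^h_{ad}:=F_{ad}\cap\V$, the discrete problem is
\[
\min_{f\in F^h_{ad}}J^h(f),\qquad J^h(f):=\frac12\|u^h(f)-z\|_\Gamma^2+\rho\,TV(f).\tag{$\mathcal P^h$}
\]
Both problems have minimizers.

Two convergence theorems for this discretization are proved in \cite{HQ}. For fixed $\rho$, a subsequence of the discrete minimizers converges in $L^1(\Omega)$ to a minimizer of $(\mathcal P)$, and the total variations converge \cite[Theorem 3.1]{HQ}. No rate is given. The same kind of convergence holds towards a source of least total variation with data $g^\dag$ if $\|z-g^\dag\|_\Gamma\le\delta$ and
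\begin{equation}\label{old}
\rho\to0,\qquad\frac{\delta}{\sqrt\rho}\to0,\qquad\frac{h|\log h|}{\rho}\to0,\qquad\frac{\|u^h(\widehat f)-u(\widehat f)\|_{1,\Omega}}{\sqrt\rho}\to0
\end{equation}
for the exact sources $\widehat f$ \cite[Theorem 3.5]{HQ}. Thus the mesh size has to be smaller than the regularization parameter.

Our main result is Theorem \ref{main}. It replaces \eqref{old}, with no further assumption on the data, by
\begin{equation}\label{new}
\rho\to0,\qquad\frac{\delta}{\sqrt\rho}\to0,\qquad\frac{h^4}{\rho}\to0,\qquad\frac{\kappa^h_{f^\dag}}{\sqrt\rho}\to0 .
\end{equation}
Here $f^\dag$ is one total variation-minimizing source, and $\kappa^h_{f^\dag}$ is the Galerkin error in $L^2(\Gamma)$ near $u(f^\dag)$; see \eqref{kappa}. The conditions \eqref{old} imply \eqref{new}. The theorem also gives an algebraic bound for the excess of total variation. Under elliptic regularity assumptions the last two conditions in \eqref{new} become explicit. They follow from $h^3/\rho\to0$ if $u(f^\dag)\in H^2(\Omega)$, and from $h^4|\log h|/\rho\to0$ if $u(f^\dag)\in W^{2,\infty}(\Omega)$ (Corollary \ref{rules}). In Theorem \ref{sharp1} we give a problem with constant coefficients and a family of meshes for which $h^4/\rho\to0$ is necessary and sufficient.

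For fixed $\rho$, Theorem \ref{fixed} bounds the error in the optimal value by a multiple of $h^{1/2}$ plus the Galerkin error on $\Gamma$. Theorem \ref{sharp2} shows that the exponent $1/2$ is optimal for the total variation used in \cite{HQ}. Both optimality statements are worst-case statements, proved on particular meshes. We do not claim that the condition on $\kappa^h_{f^\dag}$ is necessary.

Let us relate this to earlier work. Discretizations of total variation regularization are studied in \cite{CKP,PRS}. Joint choices of mesh size and regularization parameter for the inverse conductivity problem are given in \cite{FR,HKT,Ro}, and the term $h|\log h|$ in \eqref{old} comes from \cite[Lemma 4.6]{HKT}. The usual way to approximate a $BV$ function is to mollify and then interpolate \cite{Ba,BNS14,WL}. For denoising on star-shaped domains this is known to give an energy error of order $h^{1/2}$. The upper bound in Theorem \ref{fixed} is an adaptation of that argument, with the mollifier of Ern and Guermond \cite{EG}. The influence of mesh directions on the total variation, which drives our examples, is familiar from \cite{BNS15,BL}.

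The new step is Lemma \ref{recovery}. The interpolated mollification of a source has nearly the right total variation, but its $L^1$-error is in general only of first order. We correct it by spreading the defect over a length $Mh$, $M\gg1$, with the heat flow of $-\nabla\cdot(\alpha\nabla\,\cdot\,)$. The spread defect has small total variation, and spreading changes the trace of the state by only $O(M^2h^2)$. This is related to the classical sweeping of sources in potential theory (cf.\ \cite{Is}). We average the heat flow over time in such a way that its kernel has polynomial tails. The resulting Harnack inequality keeps the corrected source, and its $L^2$-projection, between $\underline f$ and $\overline f$.

We close with our convention for the total variation. Fix any norm $|\cdot|_*$ on $\R^d$, with dual norm $|\cdot|^*$, and set
\[
TV(f):=\sup\Big\{\int_\Omega f\dv G\ \Big|\ G\in C_c^1(\Omega)^d,\ |G|^*\le1\Big\}.
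\]
Then $TV(f)=\int_\Omega|\nabla f|_*$ on $W^{1,1}(\Omega)$. The definition in \cite{HQ} corresponds to the $\ell^1$-norm $|\cdot|_*$, and the isotropic total variation to the Euclidean norm. We use freely the compactness, lower semicontinuity, smooth approximation and extension theorems for $BV(\Omega)$; see \cite[Chapter 3]{AFP}.

\section{Preliminaries}

The letters $c,C$ denote positive constants which may depend on $\Omega$, $\Gamma$, $\alpha$, $\beta$, $\sigma$, $j$, $\underline f$, $\overline f$, $|\cdot|_*$ and the regularity constants of the meshes. Other dependencies are indicated. For $f\in L^2(\Omega)$ and $w\in L^2(\Gamma)$, define $\overline u(f),p_w\in H^1(\Omega)$ by
\[
a(\overline u(f),v)=(f,v)_\Omega,\qquad a(p_w,v)=(w,v)_\Gamma\qquad\mbox{for all }v\in H^1(\Omega).
\]
Then
\begin{equation}\label{dual}
u(f)-u(g)=\overline u(f-g),\qquad(\overline u(f),w)_\Gamma=(f,p_w)_\Omega .
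\end{equation}

Let $A$ be the self-adjoint operator in $L^2(\Omega)$ associated with the form $(\alpha\nabla u,\nabla v)_\Omega$ on $H^1(\Omega)$, and let $P_t:=e^{-tA}$. Note that $P_t1=1$. The following classical bounds require no regularity of $\alpha$.

\begin{lemma}[see \cite{AT,tEW,GS}]\label{heat}
The operator $P_t$ has a symmetric kernel $H_t$. There is $\theta\in(0,1)$ such that, for $0<t\le1$ and $x,x',y\in\Omega$ with $|x-x'|\le\sqrt t$,
\begin{gather*}
c\,t^{-d/2}e^{-C|x-y|^2/t}\le H_t(x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t},\\
|H_t(x,y)-H_t(x',y)|\le C\big(|x-x'|/\sqrt t\big)^\theta\,t^{-d/2}e^{-c|x-y|^2/t}.
\end{gather*}
\end{lemma}

For $0<\tau\le1/2$ we put
\begin{equation}\label{S}
S:=\int_{\tau^2}^1\mu(t)P_t\,dt,\qquad\mu(t):=\frac{2\tau^4}{1-\tau^4}\,t^{-3}.
\end{equation}
Since $\int_{\tau^2}^1\mu=1$, we have $S1=1$. The kernel $k$ of $S$ is symmetric and positive.

\begin{lemma}\label{smooth}
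(i) For all $x,x',y\in\Omega$, with $s:=|x-x'|/\tau$,
\begin{equation}\label{harnack}
|k(x,y)-k(x',y)|\le Cs^\theta(1+s)^{d+4}\,k(x,y).
\end{equation}
(ii) For $g\in BV(\Omega)\cap L^\infty(\Omega)$ we have $Sg\in H^1(\Omega)$ and
\begin{align}
\|\nabla Sg\|_{L^1}&\le C\min\big\{TV(g),\ \tau^{-1}\|g\|_{L^1}\big\},\label{Sgrad}\\
\|\overline u(g-Sg)\|_{\partial\Omega}&\le C\tau^2\|g\|_{L^\infty},\label{Strace}\\
\|\overline u(g-Sg)\|^2_{1,\Omega}&\le C\tau^3\|g\|_{L^\infty}\big(\|g\|_{L^\infty}+TV(g)\big).\label{Senergy}
\end{align}
\end{lemma}

\begin{proof}
(i) Let $r:=|x-y|$. Integration of the Gaussian bounds gives
\begin{equation}\label{ksize}
c\,\tau^4(\tau+r)^{-d-4}\le k(x,y)\le C\tau^4(\tau+r)^{-d-4}.
\end{equation}
For the upper bound, drop the exponential if $r\le\tau$, and integrate over $(0,\infty)$ otherwise. For the lower bound, integrate only over $[r_0^2,2r_0^2]$ with $r_0:=\max\{\tau,\min\{r,1/2\}\}$. Here $r\le Cr_0$, because $\Omega$ is bounded.

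If $s\le1$, the H\"older bound of Lemma \ref{heat} applies for all $t\in[\tau^2,1]$. The same integration bounds the left side of \eqref{harnack} by $Cs^\theta\tau^4(\tau+r)^{-d-4}\le Cs^\theta k(x,y)$. If $s>1$, then \eqref{ksize} gives $k(x',y)\le C(1+s)^{d+4}k(x,y)$. This proves (i).

(ii) Since $AP_t=-\partial_tP_t$, an integration by parts in $t$ yields
\[
ASg=\mu(\tau^2)P_{\tau^2}g-\mu(1)P_1g+\int_{\tau^2}^1\mu'(t)P_tg\,dt .
\]
We have $|\mu'|\le3\tau^{-2}\mu$. By Lemma \ref{heat} and \eqref{ksize}, also $\mu(\tau^2)H_{\tau^2}+\mu(1)H_1\le C\tau^{-2}k$. Hence $|ASg|\le C\tau^{-2}S|g|$.

Fix $x\in\Omega$. By (i), $S|g|\le C\,(S|g|)(x)$ on $\Omega\cap B_{2\tau}(x)$. Take a cut-off function $0\le\zeta\le1$ supported in $B_{2\tau}(x)$, equal to $1$ on $B_\tau(x)$, with $|\nabla\zeta|\le C/\tau$. Testing $ASg$ with $\zeta^2Sg$ gives
\[
\int_\Omega\zeta^2|\nabla Sg|^2\le C\int_\Omega\big(|\nabla\zeta|^2|Sg|^2+\zeta^2|ASg|\,|Sg|\big)\le C\tau^{d-2}\,(S|g|)(x)^2 .
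\]
Subtracting a constant from $g$ does not change $\nabla Sg$. We subtract $g(x)$ and use the Cauchy--Schwarz inequality to get
\[
\tau^{-d}\int_{\Omega\cap B_\tau(x)}|\nabla Sg|\le\frac C\tau\int_\Omega k(x,y)|g(y)-g(x)|\,dy .
\]
Now integrate in $x$. Since $|\Omega\cap B_\tau(y)|\ge c\tau^d$ for $y\in\Omega$, we obtain
\[
\|\nabla Sg\|_{L^1}\le\frac C\tau\,\mathcal E(g),\qquad\mathcal E(g):=\int_\Omega\int_\Omega k(x,y)|g(y)-g(x)|\,dy\,dx .
\]
Clearly $\mathcal E(g)\le2\|g\|_{L^1}$. Moreover, $g$ minus its mean value has an extension to $\R^d$ with variation at most $C\,TV(g)$. The translation estimate in $BV(\R^d)$ and \eqref{ksize} therefore give
\begin{equation}\label{E}
\|g-Sg\|_{L^1}\le\mathcal E(g)\le C\,TV(g)\int_{\R^d}\frac{\tau^4|y|\,dy}{(\tau+|y|)^{d+4}}\le C\tau\,TV(g).
\end{equation}
This proves \eqref{Sgrad}.

Next let $W:=\int_{\tau^2}^1\mu(t)\int_0^tP_{t'}g\,dt'\,dt$. Then $W$ lies in the domain of $A$, and
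\[
AW=g-Sg,\qquad\|W\|_{L^\infty}\le\|g\|_{L^\infty}\int_{\tau^2}^1t\mu(t)\,dt\le C\tau^2\|g\|_{L^\infty}.
\]
The trace of $W$ obeys the same bound. For all $v\in H^1(\Omega)$,
\[
a\big(W-\overline u(g-Sg),v\big)=(\beta W,v)_\Omega+(\sigma W,v)_{\partial\Omega}.
\]
Thus $\|W-\overline u(g-Sg)\|_{1,\Omega}\le C\tau^2\|g\|_{L^\infty}$, and \eqref{Strace} follows. Finally, by \eqref{E},
\[
(\alpha\nabla W,\nabla W)_\Omega=(g-Sg,W)_\Omega\le C\tau^3\|g\|_{L^\infty}TV(g),
\]
which gives \eqref{Senergy}.
\end{proof}

\section{Discretization and convergence}

Let $(\mathcal T^h)$ be a shape-regular, quasi-uniform family of conforming simplicial meshes of $\overline\Omega$ with maximal diameter $h$. We denote the nodes by $x^i$, the nodal basis by $\varphi_i$ and the nodal interpolation operator by $I^h$. Further, $Z^h$ is the Scott--Zhang operator (cf.\ \cite{BS}), and $R^h$ is the $a$-orthogonal projection onto $\V$, so that $u^h(f)=R^hu(f)$.

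The $L^2$-projection $Q^h$ onto $\V$ has a kernel $q$, and
\begin{equation}\label{Q}
|q(x,y)|\le Ch^{-d}e^{-c|x-y|/h},\qquad\|\nabla Q^hv\|_{L^1}\le C\|\nabla v\|_{L^1}\quad\mbox{for }v\in W^{1,1}(\Omega).
\end{equation}
These facts are standard (cf.\ \cite{DDW}). Indeed, the mass matrix has the form $Ch^d(\mathsf I-\mathsf E)$ with $\|\mathsf E\|\le1-c$, and $(\mathsf E^n)_{il}=0$ if $|x^i-x^l|>nh$. The Neumann series gives the first bound, and hence the $L^1$-stability of $Q^h$. The second bound follows from $Q^hv=Z^hv+Q^h(v-Z^hv)$ and an inverse estimate.

We measure the Galerkin error on the observed boundary only. For $f\in F_{ad}$ set
\begin{equation}\label{kappa}
\begin{gathered}
e^h(f):=\|u^h(f)-u(f)\|_\Gamma,\qquad\kappa^h:=\sup_{g\in F_{ad}}e^h(g),\\
\kappa^h_f:=\sup\big\{e^h(g)\ \big|\ g\in F_{ad},\ \|u(g)-u(f)\|_{1,\Omega}\le h^{3/2}\big\}.
\end{gathered}
\end{equation}
As $u(F_{ad})$ is relatively compact in $H^1(\Omega)$, we have $\kappa^h_f\le\kappa^h\to0$ for $h\to0$. The triangle inequality gives
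\begin{equation}\label{kappabound}
\kappa^h_f\le e^h(f)+h^{3/2}\sup_{\|v\|_{1,\Omega}\le1}\|v-R^hv\|_\Gamma\le C\big(\|u^h(f)-u(f)\|_{1,\Omega}+h^{3/2}\big).
\end{equation}

We first treat a fixed regularization parameter.

\begin{theorem}\label{fixed}
Let $f$ and $f^h$ be minimizers of $(\mathcal P)$ and $(\mathcal P^h)$. For all sufficiently small $h$,
\[
\frac12\|u(f^h)-u(f)\|_\Gamma^2\le J(f^h)-J(f)\le C_z\big(h^{1/2}+\kappa^h\big),\qquad|J^h(f^h)-J(f)|\le C_z\big(h^{1/2}+\kappa^h\big).
\]
The constant $C_z$ depends on $\|z\|_\Gamma$, but not on $h$ or $\rho\in(0,1)$.
\end{theorem}

The proof rests on the next lemma, which we need again later.

\begin{lemma}\label{moll}
There is $\eps_0>0$ with the following property. For $h\le\eps\le\eps_0$ there is a linear operator $\Pi:L^1(\Omega)\to\V$ with $\Pi1=1$ and with a kernel $b\ge0$ such that
\begin{equation}\label{b}
b(x,y)=0\ \mbox{ if }|x-y|>C\eps,\qquad\int_\Omega b(x,y)\,dx\le1+C(\eps+h/\eps).
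\end{equation}
For $f\in F_{ad}$ we have $\Pi f\in F^h_{ad}$ and
\begin{gather}
TV(\Pi f)\le\big(1+C(\eps+h/\eps)\big)TV(f),\qquad\|f-\Pi f\|_{L^1}\le C\eps\,TV(f),\label{Pi1}\\
\|\overline u(f-\Pi f)\|_{1,\Omega}\le C(\eps+h^2/\eps^2).\label{Pi2}
\end{gather}
\end{lemma}

\begin{proof}
By \cite[Lemma 2.1]{EG}, after a rescaling, there are $X\in C_c^\infty(\R^d)^d$ and $\eps_0\in(0,1]$ such that $\Phi:=\mathrm{id}+\eps X$ satisfies
\begin{equation}\label{shrink}
B_{3\eps}(\Phi(x))\subset\Omega\qquad\mbox{for }x\in\overline\Omega,\ 0<\eps\le\eps_0 .
\end{equation}
We may assume $\eps_0\|DX\|_{L^\infty}\le1/2$. Then $\Phi$ is a diffeomorphism of $\R^d$ with $D\Phi=\mathsf I+O(\eps)$. Let $\eta_\eps\ge0$ be a standard radial mollifier supported in $B_\eps(0)$, and put
\[
G:=(\eta_\eps*f)\circ\Phi,\qquad\Pi f:=I^hG,\qquad b(x,y)=\sum_i\varphi_i(x)\,\eta_\eps(\Phi(x^i)-y).
\]
Then $\Pi1=1$, $b\ge0$, and $b$ has the stated support. In particular $\Pi F_{ad}\subset F^h_{ad}$. The function $x\mapsto\eta_\eps(\Phi(x)-y)$ has integral at most $1+C\eps$, Lipschitz constant at most $C\eps^{-d-1}$, and support in a ball of radius $C\eps$. Interpolation changes its integral over $\Omega$ by at most $Ch/\eps$. This proves \eqref{b}.

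The chain rule and a change of variables give $TV(G)\le(1+C\eps)TV(f)$. For $T\in\mathcal T^h$ and a point $x_T\in T$,
\[
\sup_T|D^2G|\le C\eps^{-d-1}|Df|\big(B_{3\eps}(\Phi(x_T))\big).
\]
Each point lies in at most $C(\eps/h)^d$ of these balls. Summing the local interpolation errors, we get
\begin{equation}\label{interp}
\|G-I^hG\|_{L^1}+h\|\nabla(G-I^hG)\|_{L^1}\le Ch^2\eps^{-1}TV(f).
\end{equation}
The first bound in \eqref{Pi1} follows.

The function $G$ is an average of the functions $f\circ\Psi$, where $\Psi:=\Phi+\eps y$ and $|y|\le1$. Apply \eqref{shrink} with $t\eps$ in place of $\eps$. It shows that the diffeomorphisms $\mathrm{id}+t(\Psi-\mathrm{id})$, $0\le t\le1$, map $\Omega$ into itself. Integrating along this homotopy, first for smooth $v$ and then by approximation, we obtain
\begin{equation}\label{shift}
\|v\circ\Psi-v\|_{L^1}\le C\eps\,TV(v)\qquad\mbox{for }v\in BV(\Omega).
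\end{equation}
Together with \eqref{interp}, this gives the second bound in \eqref{Pi1}.

For $v\in H^1(\Omega)$ write
\[
(f-f\circ\Psi,v)_\Omega=\int_\Omega\big(fv-(fv)\circ\Psi\big)+\int_\Omega(f\circ\Psi)(v\circ\Psi-v).
\]
By a change of variables, the first integral is bounded in modulus by $C\eps\|v\|_{L^1}+C\|v\|_{L^1(\Omega\setminus\Psi(\Omega))}$. The set $\Omega\setminus\Psi(\Omega)$ lies in a boundary strip of width $C\eps$, so this is at most $C\eps\|v\|_{W^{1,1}}$. The second integral has the same bound, by \eqref{shift}. Since also $\|G-I^hG\|_{L^\infty}\le Ch^2\eps^{-2}$, we arrive at \eqref{Pi2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Exact and discrete states are uniformly bounded on $F_{ad}$. Hence $|J^h-J|\le C_z\kappa^h$ on $F_{ad}$, and $\rho\,TV(f)\le J(\underline f)\le C_z$. Lemma \ref{moll} with $\eps=h^{1/2}$ gives $J(\Pi f)\le J(f)+C_zh^{1/2}$. Therefore
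\[
J(f)\le J(f^h)\le J^h(f^h)+C_z\kappa^h\le J^h(\Pi f)+C_z\kappa^h\le J(f)+C_z\big(h^{1/2}+2\kappa^h\big).
\]
The remaining inequality follows by expanding the square in $J(f^h)$ and using the optimality condition
$(u(f)-z,u(f^h)-u(f))_\Gamma+\rho\big(TV(f^h)-TV(f)\big)\ge0$.
\end{proof}

We turn to the limit $\rho\to0$. Assume that the set $\mathcal I(g^\dag):=\{f\in F_{ad}\mid u(f)_{|\Gamma}=g^\dag\}$ is not empty. Then $TV$ attains its minimum on it \cite[Lemma 3.4]{HQ}. The minimizers are called \emph{total variation-minimizing solutions}.

\begin{theorem}\label{main}
Let $f^\dag$ be a total variation-minimizing solution. Let $h_n>0$, $\delta_n\ge0$ and $\rho_n\in(0,1)$ satisfy
\begin{equation}\label{cond}
\rho_n\to0,\qquad\frac{\delta_n}{\sqrt{\rho_n}}\to0,\qquad\frac{h_n^4}{\rho_n}\to0,\qquad\frac{\kappa^{h_n}_{f^\dag}}{\sqrt{\rho_n}}\to0 .
\end{equation}
Let $\|z_n-g^\dag\|_\Gamma\le\delta_n$, and let $f_n$ be any minimizer of $(\mathcal P^{h_n})$ with $z=z_n$ and $\rho=\rho_n$.

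(i) There are $\nu>0$, depending only on $\Omega$ and $\alpha$, and $C^\dag$, which also depends on $TV(f^\dag)$, such that for large $n$
\begin{equation}\label{excess}
\frac{\|u^{h_n}(f_n)-z_n\|_\Gamma^2}{2\rho_n}+TV(f_n)\le TV(f^\dag)+\frac{\delta_n^2}{\rho_n}+C^\dag\bigg(\frac{(h_n^2+\kappa^{h_n}_{f^\dag})^2}{\rho_n}\bigg)^{\nu}.
\end{equation}

(ii) We have $TV(f_n)\to TV(f^\dag)$. Every subsequence of $(f_n)$ has a further subsequence which converges in $L^s(\Omega)$, for all $1\le s<\infty$, to a total variation-minimizing solution $f^*$. Along it, $u^{h_n}(f_n)\to u(f^*)$ in $H^1(\Omega)$.
\end{theorem}

By \eqref{kappabound}, the conditions \eqref{old} with $\widehat f=f^\dag$ imply \eqref{cond}. So Theorem \ref{main} contains \cite[Theorem 3.5]{HQ}. Its proof depends on the following approximation result.

\begin{lemma}\label{recovery}
Let $\gamma:=\theta/2$. There is $M_0\ge1$ such that, for every $f\in F_{ad}$ and $M_0\le M\le1/(2h)$, some $\widehat f^h\in F^h_{ad}$ satisfies
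\begin{align}
TV(\widehat f^h)&\le(1+CM^{-\gamma})\,TV(f),\label{rec1}\\
\|u^h(\widehat f^h)-u(f)\|_\Gamma&\le CM^2\big(h^2+(1+TV(f))^{1/2}\kappa^h_f\big).\label{rec2}
\end{align}
\end{lemma}

\begin{proof}
Put $\tau:=Mh$ and $\eps:=M^{1/2}h$. Then
\[
\eps\le h/\eps=\eps/\tau=M^{-1/2},
\]
and $h\le\eps\le\eps_0$ if $M_0$ is large. Let $S$ and $\Pi$ be the operators from \eqref{S} and Lemma \ref{moll}. With a number $\lambda\in[0,1]$ to be chosen, define
\begin{equation}\label{def}
\begin{gathered}
g:=f-(1-\lambda)\Pi f,\qquad\widetilde f:=(1-\lambda)\Pi f+Sg,\\
\widehat f^h:=Q^h\widetilde f=(1-\lambda)\Pi f+Q^hSg .
\end{gathered}
\end{equation}

\emph{Step 1: admissibility.} The maps $f\mapsto\widetilde f$ and $f\mapsto\widehat f^h$ are linear and reproduce constants. It suffices to show that they preserve nonnegativity, since we can then apply them to $f-\underline f$ and $\overline f-f$. So, in this step, let $f\ge0$ be bounded.

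If $b(x',y)\ne0$, then $|x'-y|\le C\eps$. By \eqref{harnack} and the symmetry of $k$, this implies $k(x,x')\le(1+CM^{-\gamma})k(x,y)$. With \eqref{b} we get
\[
S\Pi f(x)=\int_\Omega f(y)\int_\Omega k(x,x')\,b(x',y)\,dx'\,dy\le(1+C_1M^{-\gamma})\,Sf(x).
\]
Consequently
\begin{equation}\label{pos}
Sg\ge(\lambda-C_1M^{-\gamma})\,Sf,\qquad S|g|\le(2+C_1)\,Sf .
\end{equation}
Next we use $Q^h1=1$, \eqref{Q}, \eqref{harnack} and $h\le\tau$:
\begin{align*}
|Q^hSg(x)-Sg(x)|&\le\int_\Omega|q(x,x')|\,|Sg(x')-Sg(x)|\,dx'\\
&\le C\,(S|g|)(x)\int_{\R^d}h^{-d}e^{-c|y|/h}\Big(\frac{|y|}\tau\Big)^\theta\Big(1+\frac{|y|}\tau\Big)^{d+4}dy\\
&\le CM^{-\theta}(S|g|)(x)\le C_2M^{-\gamma}\,Sf(x).
\end{align*}
The constants $C_1,C_2$ do not depend on $\lambda$ or $f$. We choose $\lambda:=(C_1+C_2)M^{-\gamma}$ and increase $M_0$ so that $\lambda\le1$. Then \eqref{pos} gives $Sg\ge0$ and $Q^hSg\ge0$. Since $\Pi f\ge0$, both $\widetilde f$ and $\widehat f^h$ are nonnegative. Hence $f\in F_{ad}$ implies $\widetilde f\in F_{ad}$ and $\widehat f^h\in F^h_{ad}$.

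\emph{Step 2: total variation.} We have $g=\lambda f+(1-\lambda)(f-\Pi f)$. Apply the first alternative in \eqref{Sgrad} to $f$ and the second to $f-\Pi f$. With \eqref{Pi1} this gives
\[
\|\nabla Sg\|_{L^1}\le C(\lambda+\eps/\tau)\,TV(f)\le CM^{-\gamma}\,TV(f).
\]
By \eqref{Q}, $TV(\widehat f^h)\le TV(\Pi f)+C\|\nabla Sg\|_{L^1}$. Using \eqref{Pi1} once more, we obtain \eqref{rec1}.

\emph{Step 3: the observation.} By \eqref{def}, $f-\widetilde f=g-Sg$. Here $\|g\|_{L^\infty}\le C$ and $TV(g)\le C\,TV(f)$. So \eqref{Strace} and \eqref{Senergy} give
\begin{equation}\label{close}
\|u(\widetilde f)-u(f)\|_\Gamma\le CM^2h^2,\qquad\|u(\widetilde f)-u(f)\|_{1,\Omega}\le Lh^{3/2},
\end{equation}
where $L:=CM^{3/2}(1+TV(f))^{1/2}$ and we may take $L\ge1$. The source $f_L:=f+(\widetilde f-f)/L$ lies in $F_{ad}$, and its state is within $H^1$-distance $h^{3/2}$ of $u(f)$. Since $u^h-u$ is an affine map and $\widetilde f=Lf_L-(L-1)f$,
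\[
e^h(\widetilde f)\le L\,e^h(f_L)+(L-1)\,e^h(f)\le2L\kappa^h_f .
\]
Finally $u^h(\widehat f^h)=u^h(\widetilde f)$, because $\widehat f^h=Q^h\widetilde f$. Together with \eqref{close}, this proves \eqref{rec2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Set $t_n:=(h_n^2+\kappa^{h_n}_{f^\dag})^2/\rho_n$. We compare $f_n$ with the function that Lemma \ref{recovery} provides for $f^\dag$. For all $M_0\le M\le1/(2h_n)$ this gives
\begin{equation}\label{oracle}
\frac{\|u^{h_n}(f_n)-z_n\|_\Gamma^2}{2\rho_n}+TV(f_n)\le TV(f^\dag)+\frac{\delta_n^2}{\rho_n}+C^\dag\big(M^4t_n+M^{-\gamma}\big).
\end{equation}
The conditions \eqref{cond} have not been used so far. They imply $t_n\to0$ and $h_n\to0$. Let $M_n:=t_n^{-1/(4+\gamma)}$. Then $M_n\to\infty$. Since $t_n\ge h_n^4$, also $M_nh_n\le h_n^{\gamma/(4+\gamma)}\to0$. Thus $M=M_n$ is allowed for large $n$, and \eqref{excess} follows with $\nu=\gamma/(4+\gamma)$.

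(ii) By (i), $\limsup_nTV(f_n)\le TV(f^\dag)$ and $\|u^{h_n}(f_n)-g^\dag\|_\Gamma\to0$. Any subsequence therefore has a further subsequence converging in $L^1(\Omega)$ to some $f^*\in F_{ad}$. The pointwise bounds give convergence in $L^s(\Omega)$ for $s<\infty$. Along this subsequence
\[
\|u^{h_n}(f_n)-u(f^*)\|_{1,\Omega}\le C\|f_n-f^*\|_\Omega+\|u^{h_n}(f^*)-u(f^*)\|_{1,\Omega}\to0 .
\]
Hence $f^*\in\mathcal I(g^\dag)$, and
\[
TV(f^\dag)\le TV(f^*)\le\liminf_nTV(f_n)\le\limsup_nTV(f_n)\le TV(f^\dag).
\]
So $f^*$ is a total variation-minimizing solution. The first subsequence was arbitrary, so $TV(f_n)\to TV(f^\dag)$ along the whole sequence.
\end{proof}

\section{Explicit parameter choices}

In this section we assume in addition that
\begin{equation}\label{reg}
\alpha\mbox{ is Lipschitz},\qquad\|\overline u(f)\|_{H^2(\Omega)}\le C\|f\|_\Omega,\qquad\|p_w\|_{H^{3/2}(\Omega)}\le C\|w\|_\Gamma
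\end{equation}
for all $f\in L^2(\Omega)$ and $w\in L^2(\Gamma)$. For $\alpha=\mathsf I$, $\beta=1$, $\sigma=0$, the $H^2$-bound holds on convex domains \cite{Gr}, and the $H^{3/2}$-bound holds on all Lipschitz domains \cite{JK}.

\begin{corollary}\label{rules}
Assume \eqref{reg}, and let $f^\dag$ be a total variation-minimizing solution. Let $h_n\to0$, $\rho_n\to0$ and $\delta_n/\sqrt{\rho_n}\to0$. Then the conclusions of Theorem \ref{main} hold in each of the following cases:
\begin{itemize}
\item[(a)] $h_n/\rho_n$ is bounded;
\item[(b)] $u(f^\dag)\in W^{2,r}(\Omega)$ for some $2\le r<\infty$, and $h_n^{4-2/r}/\rho_n\to0$;
\item[(c)] $u(f^\dag)\in W^{2,\infty}(\Omega)$, and $h_n^4|\log h_n|/\rho_n\to0$.
\end{itemize}
\end{corollary}

Only an estimate of the Galerkin error on the boundary is needed. Such estimates are due to Apel, Pfefferer and R\"osch \cite{APR} and to Pfefferer and Vexler \cite{PV}. We include a weighted duality argument, in the manner of \cite{PV}, to cover the present assumptions.

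\begin{proof}
The Aubin--Nitsche argument and the trace inequality $\|v\|^2_{\partial\Omega}\le C\|v\|_\Omega\|v\|_{1,\Omega}$ give
\begin{equation}\label{AN}
\|v-R^hv\|_\Omega+h^{1/2}\|v-R^hv\|_{\partial\Omega}\le Ch\|v-R^hv\|_{1,\Omega}\qquad\mbox{for }v\in H^1(\Omega).
\end{equation}
By \eqref{kappabound}, $\kappa^h_{f^\dag}\le e^h(f^\dag)+Ch^2$. Also $e^h(f^\dag)=o(h^{1/2})$, which settles (a).

Let $\varrho:=\dist(\cdot,\partial\Omega)$ and $\omega:=I^h\varrho+h$. Then $\max\{h,\varrho\}\le\omega\le\varrho+2h$. We claim that, if $u:=u(f^\dag)\in H^2(\Omega)$,
\begin{equation}\label{weighted}
e^h(f^\dag)\le Ch^2\|\omega^{-1/2}D^2u\|_\Omega .
\end{equation}
By H\"older's inequality the right side is $O(h^{2-1/r})$ in case (b) and $O(h^2|\log h|^{1/2})$ in case (c). So \eqref{weighted} implies \eqref{cond} in both cases.

To prove \eqref{weighted}, let $\|w\|_\Gamma=1$ and $p:=p_w$. Put $E:=p-R^hp$ and $\varphi:=Z^hp-R^hp$. By \eqref{reg} and \eqref{AN}, both $E$ and $\varphi$ are $O(h^{1/2})$ in $H^1(\Omega)$, $O(h)$ in $L^2(\partial\Omega)$ and $O(h^{3/2})$ in $L^2(\Omega)$.

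Let $K$ be a Whitney cube of $\Omega$ with side $l$, and let $K'\subset\Omega$ be a fixed small dilate of it. Interior regularity, applied to $p$ minus an affine function, and the fractional Poincar\'e inequality give
\[
\|D^2p\|_K\le Cl^{-1/2}|\nabla p|_{H^{1/2}(K')}+C\|p\|_{H^1(K')}.
\]
Summation yields $\|\varrho^{1/2}D^2p\|_\Omega\le C$. We use this on the elements at distance more than $Ch$ from $\partial\Omega$, and $\omega\le Ch$ on the others, to get
\begin{equation}\label{wint}
\|\omega^{1/2}\nabla(p-Z^hp)\|_\Omega\le Ch .
\end{equation}

Let $\psi:=I^h(\omega\varphi)$. On each element $\omega$ oscillates by at most $h$, so inverse estimates give $\|\psi\|_\Omega+\|\nabla\psi-\omega\nabla\varphi\|_\Omega\le C\|\varphi\|_\Omega$. On $\partial\Omega$ we have $\psi=h\varphi$. From $a(E,\psi)=0$ we infer $|(\alpha\nabla E,\omega\nabla\varphi)_\Omega|\le Ch^2$. Since $\varphi=E-(p-Z^hp)$, \eqref{wint} yields
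\[
\|\omega^{1/2}\nabla\varphi\|_\Omega^2\le Ch^2+Ch\|\omega^{1/2}\nabla\varphi\|_\Omega .
\]
Hence $\|\omega^{1/2}\nabla E\|_\Omega\le Ch$. By Galerkin orthogonality and local interpolation estimates,
\[
(u-R^hu,w)_\Gamma=a(u-Z^hu,E)\le Ch^2\|\omega^{-1/2}D^2u\|_\Omega+Ch^{5/2}\|D^2u\|_\Omega ,
\]
and \eqref{weighted} follows.
\end{proof}

\begin{remark}
For the choice $\rho=\delta$, condition \eqref{old} requires $h|\log h|=o(\delta)$, whereas case (c) requires $h|\log h|^{1/4}=o(\delta^{1/4})$. On a box with $\alpha=\mathsf I$, $\beta=1$ and $\sigma=j=0$, reflection shows that every admissible state lies in $W^{2,r}(\Omega)$ for all $r<\infty$. There $h^a/\rho\to0$ is a sufficient mesh condition for any $a<4$, whatever the exact source and the quasi-uniform meshes.
\end{remark}

\section{Two examples}

In both examples
\[
d=2,\quad\alpha=\mathsf I,\quad\beta=1,\quad\sigma=j=0,\quad\underline f=-1,\quad\overline f=1,\quad f^\dag(x):=\sign x_2 .
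\]
The domains are
\[
\Omega_1:=(-1,1)^2,\qquad\Omega_2:=\{x\mid|x_2|<1,\ |x_1|<1+|x_2|\}.
\]
On both, $TV(f^\dag)=4$ for the $\ell^1$-norm and for the Euclidean norm. For $v\in F_{ad}$ the difference $f^\dag-v$ has the sign of $x_2$, so
\begin{equation}\label{m}
m(v):=\int_\Omega|x_2|\,|v-f^\dag|\le(f^\dag-v,\sinh x_2)_\Omega .
\end{equation}

Let $h=1/N$ with $N\in\mathbb N$. In the strip $\R\times[-1,1]$ take the nodes $(ih/2,lh/2)$, where $i,l$ are integers and $i+l$ is even. Join diagonal neighbours. This divides the strip into tilted squares, with half squares along $x_2=\pm1$. Cut each full square along its vertical diagonal. All the resulting triangles are right isosceles with hypotenuse $h$, and $\overline\Omega_1$ and $\overline\Omega_2$ are unions of them. We use these meshes throughout the section.

The next lemma says that on these meshes a thin horizontal layer must oscillate in the $x_1$-direction. Let $D:=(-\frac12,\frac12)\times(-1,1)$.

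\begin{lemma}\label{layer}
There is an absolute constant $C_0$ such that, for all $v\in\V$ and $0<\ell\le1$,
\[
1\le C_0\Big(\frac\ell h\,\|\partial_1v\|_{L^1(D)}+\frac1\ell\int_D\min\Big\{1,\frac{|x_2|}\ell\Big\}\,|v-f^\dag|\Big).
\]
\end{lemma}

\begin{proof}
The set $D$ consists of columns $ih/2<x_1<(i+1)h/2$. The mesh cuts each column into triangles of area at least $h^2/8$, and consecutive triangles share an edge of slope $\pm1$. The jump of $\nabla v$ across an edge is normal to it. So the jumps of $\partial_1v$ and $\partial_2v$ across these edges have the same modulus. Summing over the edges, we get
\[
|\partial_2^2v|(D)\le8h^{-1}\|\partial_1v\|_{L^1(D)}.
\]
Fix an odd $\psi\in C_c^\infty(-1,1)$ with $\psi'(0)=-1/2$. Then
\[
1=\int_Df^\dag\,\ell^{-1}\psi''(x_2/\ell)=\int_D\ell\,\psi(x_2/\ell)\,d(\partial_2^2v)+\int_D(f^\dag-v)\,\ell^{-1}\psi''(x_2/\ell).
\]
Since $\psi''$ is odd, $|\psi''(y)|\le C\min\{1,|y|\}$, and the claim follows.
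\end{proof}

\begin{theorem}\label{sharp1}
With the data and meshes above, let $\Omega=\Omega_1$, $\Gamma=(-1,1)\times\{-1,1\}$ and $g^\dag=u(f^\dag)_{|\Gamma}$. Let $|\cdot|_*$ be the $\ell^1$-norm or the Euclidean norm. Then $\mathcal I(g^\dag)=\{f^\dag\}$ and $\kappa^h_{f^\dag}\le Ch^2$.

Suppose that $h_n\to0$, $\rho_n\to0$ and $\|z_n-g^\dag\|_\Gamma\le\delta_n=o(\sqrt{\rho_n})$. Exact data are allowed. Then any corresponding discrete minimizers $f_n$ satisfy
\[
TV(f_n)\to TV(f^\dag)\qquad\mbox{if and only if}\qquad h_n^4/\rho_n\to0 .
\]
\end{theorem}

\begin{proof}
Let $Y\subset L^2(\Gamma)$ be the space of functions that are constant on each of the two sides forming $\Gamma$. For $w\in Y$, the function $p_w$ is a linear combination of $\cosh x_2$ and $\sinh x_2$. In particular $\sinh x_2=p_{w_0}$ for some $w_0\in Y$. By \eqref{dual} and \eqref{m},
\begin{equation}\label{mdual}
m(v)\le(g^\dag-u(v),w_0)_\Gamma\qquad\mbox{for }v\in F_{ad}.
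\end{equation}
Hence $\mathcal I(g^\dag)=\{f^\dag\}$. The square is convex, so \eqref{AN} is available. It gives
\begin{equation}\label{means}
|(u^h(v)-u(v),w)_\Gamma|=|(v,R^hp_w-p_w)_\Omega|\le Ch^2\|w\|_\Gamma\qquad\mbox{for }v\in F_{ad},\ w\in Y .
\end{equation}

Consider the Galerkin problem with source $\sign x_2$ on the cylinder $(\R/4\mathbb Z)\times(-1,1)$, with the mesh of the strip. Mesh and source are invariant under $x_1\mapsto2-x_1$ and under $x_1\mapsto x_1+h$. By uniqueness, so is the solution. The first symmetry shows that its restriction to $\Omega$ is $u^h(f^\dag)$. The second shows that its nodal values are all equal on $x_2=1$, and likewise on $x_2=-1$. The exact state $u(f^\dag)$ depends only on $x_2$. Thus the trace of $u^h(f^\dag)-u(f^\dag)$ belongs to $Y$. Taking it as $w$ in \eqref{means} gives $e^h(f^\dag)\le Ch^2$. By \eqref{kappabound} and \eqref{AN}, $\kappa^h_{f^\dag}\le Ch^2$. Sufficiency of $h_n^4/\rho_n\to0$ now follows from Theorem \ref{main}.

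Conversely, suppose that $\rho_n=O(h_n^4)$ along a subsequence, to which we pass. Then $\delta_n=O(h_n^2)$. Multiply \eqref{oracle}, with $M=M_0$, by $\rho_n$. This gives $\|u^{h_n}(f_n)-g^\dag\|_\Gamma=O(h_n^2)$. By \eqref{mdual} and \eqref{means} there is $B>0$ with
\[
m(f_n)\le Bh_n^2 .
\]
For large $n$ we may apply Lemma \ref{layer} with $\ell=(2C_0B)^{1/2}h_n$. Its last term contributes at most $C_0\ell^{-2}m(f_n)\le1/2$. Therefore $\|\partial_1f_n\|_{L^1}\ge c_0$ with $c_0>0$ independent of $n$.

As $m(f_n)\to0$ and $|f_n|\le1$, we have $f_n\to f^\dag$ in $L^1(\Omega)$. By lower semicontinuity, $\liminf_n\|\partial_2f_n\|_{L^1}\ge4$. For either norm it follows that
\[
\liminf_nTV(f_n)\ge\liminf_n\big(\|\partial_1f_n\|_{L^1}^2+\|\partial_2f_n\|_{L^1}^2\big)^{1/2}\ge(16+c_0^2)^{1/2}>TV(f^\dag).\qedhere
\]
\end{proof}

\begin{remark}
The second half of the proof uses only $\delta_n=O(h_n^2)$. It therefore also covers the data $z_n=u^{h_n}(f^\dag)_{|\Gamma}$, which cancel the Galerkin error of the exact state. So the failure of convergence comes from the discretization of the source.
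\end{remark}

\begin{theorem}\label{sharp2}
With the data and meshes above, let $\Omega=\Omega_2$ and $\Gamma=\partial\Omega$, and let $|\cdot|_*$ be the $\ell^1$-norm. Fix $\rho\in(0,1)$ and put $z:=u(f^\dag)_{|\Gamma}+3\rho\,w_0$, where $w_0:=\nabla(\sinh x_2)\cdot\vec n$. Then $f^\dag$ is the only minimizer of $(\mathcal P)$, $\kappa^h\le Ch$, and
\begin{equation}\label{lower}
J(v)-J(f^\dag)\ge c\,\rho\,h^{1/2}\qquad\mbox{for all }v\in F^h_{ad}.
\end{equation}
In particular, for minimizers $f^h$ of $(\mathcal P^h)$, both $J(f^h)-J(f^\dag)$ and $J^h(f^h)-J(f^\dag)$ are of exact order $h^{1/2}$ as $h\to0$.
\end{theorem}

\begin{proof}
Again $p_{w_0}=\sinh x_2$. Convexity of the square, \eqref{dual} and \eqref{m} give
\begin{equation}\label{Jlow}
J(v)-J(f^\dag)\ge\rho\big(3m(v)+TV(v)-4\big)\qquad\mbox{for }v\in F_{ad}.
\end{equation}
Consider the field
\[
\xi(x):=\Big(x_1\sign(x_2)\,\frac{1-|x_2|}{1+|x_2|},\ 1-|x_2|\Big).
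\]
Its normal component vanishes on $\partial\Omega$ and is continuous across $x_2=0$. We have $|\xi_1|\le1$ in $\Omega$ and $|\xi_1|\le1/2$ in $D$. Moreover $\dv\xi=-2x_2/(1+|x_2|)$ and $-\int_\Omega f^\dag\dv\xi=4$. Hence, for $v\in F_{ad}$,
\[
TV(v)\ge-\int_\Omega v\dv\xi\ge4-2m(v).
\]
The first inequality follows by integration by parts and smooth approximation. By \eqref{Jlow}, $J(v)-J(f^\dag)\ge\rho\,m(v)$, so $f^\dag$ is the only minimizer.

For $v\in F^h_{ad}$ we keep the remainder $\int_\Omega(|\nabla v|_*-\xi\cdot\nabla v)$ and obtain
\begin{equation}\label{gap}
\rho^{-1}\big(J(v)-J(f^\dag)\big)\ge m(v)+\tfrac12\|\partial_1v\|_{L^1(D)}+\|x_2\,\partial_2v\|_{L^1(D)} .
\end{equation}
Every Lipschitz function $\phi$ on $[0,1]$ satisfies $\int_0^1(1-2y)\phi\,dy=-\int_0^1y(1-y)\phi'\,dy$. With $\phi(y)=|v(x_1,\pm y)\mp1|$ this gives
\[
\|v-f^\dag\|_{L^1(D)}\le2m(v)+\|x_2\,\partial_2v\|_{L^1(D)} .
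\]
So the right side of \eqref{gap} is at least $\frac12\big(\|\partial_1v\|_{L^1(D)}+\|v-f^\dag\|_{L^1(D)}\big)$. By Lemma \ref{layer} with $\ell=h^{1/2}$, this is at least $h^{1/2}/(2C_0)$. This proves \eqref{lower}.

Finally, on a Lipschitz domain the Neumann problem for $-\Delta+1$ maps data in $L^2(\Omega)\times L^2(\partial\Omega)$ boundedly into $H^{3/2}(\Omega)$ \cite{JK}. Thus, for $v\in F_{ad}$ and $w\in L^2(\Gamma)$,
\[
(u(v)-u^h(v),w)_\Gamma=a\big(u(v)-R^hu(v),\,p_w-R^hp_w\big)\le Ch\|w\|_\Gamma .
\]
Hence $\kappa^h\le Ch$ and $|J^h-J|\le Ch$ on $F_{ad}$. The last assertion follows from \eqref{lower} and Theorem \ref{fixed}.
\end{proof}

\end{document}
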